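\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\indic}{\mathbf{1}}

\title{\bf Off-Policy Evaluation Using Local Information Borrowing:\\
Bias Lower Bounds and the Gain from Borrowing Across Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the bias of the direct method (DM) for off-policy evaluation can be when its reward model borrows information from nearby contexts. We assume known policies, importance weights at most $W$, rewards in $[0,1]$ with Lipschitz means, and an unknown context density on $[0,1]^d$, $d\ge2$, that is bounded above and below. A reward model is $k$-local if each prediction lies in $[0,1]$ and uses only the rewards of the $k$ nearest samples of each action. For fixed $W$ and $k$ up to a small multiple of the sample size $n$, the minimax bias of $k$-local models is $n^{-1/d}e^{-\Theta(k)}$. If a prediction may borrow only from its own action, the minimax bias is $\Theta((W/k)(k/n)^{1/d})$ for $W\le k\le n$. For $d\ge3$ and fixed $W$, the parametric rate therefore takes $\Theta(\log n)$ neighbors in the first case and $\Theta(n^{(d-2)/(2d-2)})$ in the second. The exponential rate is attained by a new estimator, DM with \underline{C}yclic \underline{B}orrowing (DM-CB), which takes one pseudo-observation from another action. It is a nonnegative local average, and it is asymptotically efficient with $O(\log n)$ neighbors. In contrast, the information borrowing estimator of Dasgupta et al.\ has worst-case bias $\Omega(n^{-1/d})$ for every deterministic bandwidth sequence that tends to zero.
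\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) in contextual bandits is the task of predicting what a new policy would earn from records of what an old policy did. The direct method (DM) fills in the unobserved rewards with a reward model and averages them under the new policy. It is especially easy to inspect when every filled-in reward is an average of a few rewards seen at similar contexts. Its weakness is bias, since the errors made at different contexts need not cancel.

\citet{dasgupta2021} address this weakness with DM-IB, a direct method that borrows information through a kernel whose bandwidth depends on the importance weights. Their implementation borrows only between samples with the same action, and their Appendix D argues that crossing actions would raise the bias. Their Theorem 1 states that the bias of DM-IB vanishes, and gives no rate. We ask how fast the bias of a local reward model can vanish, and whether the restriction to one action helps.

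The closest theory concerns matching. \citet{abadie2006} showed that averaging a fixed number of nearest neighbors is in general not root-$n$ consistent. For twice differentiable mean rewards and Lipschitz densities, \citet{viel2025} obtain the root-$n$ rate for $d\le4$ and efficiency for $d\le3$. Higher dimensions are reached by regression adjustment \citep{lin2022} or by signed local polynomial weights \citep{holzmann2024}, under smoothness that grows with $d$. These works do not assume known propensities, whereas we do. Matching on the propensity score avoids the dimension, but its efficiency relies on that score being a sufficient summary of the context \citep{he2023}. \citet{hasler2016} calibrate the donor probabilities of the $k$ nearest neighbors to balance covariates. \citet{spear2026} normalize importance weights locally and prove consistency. On the negative side, \citet{armstrong2021} rule out root-$n$ inference for Lipschitz rewards when $d>2$. They condition on the logged actions, so their bound does not cover the unconditional error studied in OPE.

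In this work, we give upper and lower bounds over all bounded local reward models, linear or not. The results assume known policies with weights at most $W$, bounded rewards with Lipschitz means, and a context density bounded above and below in dimension $d\ge2$.

First, for fixed $W$ and $k$ up to a small multiple of $n$, the best worst-case bias with $k$ neighbors per action is $n^{-1/d}e^{-\Theta(k)}$. The upper bound comes from a reward model whose leave-one-out errors cancel exactly. With order $\log n$ neighbors it is asymptotically efficient, with no correction term and no smoothness of the policies. The lower bound holds even when actions are logged by a fair coin. It shows that for $d\ge3$ no weighting of $o(\log n)$ nearest matches, with predictions kept in the reward range, is uniformly root-$n$ consistent.

Second, the exponential rate is impossible for general policies unless information crosses actions. Among same-action models the best bias has order $(W/k)(k/n)^{1/d}$ for $W\le k\le n$. We also show that DM-IB, with any deterministic vanishing bandwidth, has worst-case bias at least of order $n^{-1/d}$.

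\section{Preliminaries}

Contexts lie in $\X=[0,1]^d$ with $d\ge2$, and the action set $\A$ is finite with $|\A|\ge2$. We observe $n\ge2$ i.i.d.\ samples $(x_i,a_i,r_i)$, where $x_i\sim\nu$, $a_i\sim\mu(\cdot|x_i)$ and $\E[r_i|x_i,a_i]=f(x_i,a_i)$. We call $(x_i,a_i)_{i\le n}$ the \emph{design}. The target policy $\pi$ has value $V^\pi=\E\sum_a\pi(a|x_1)f(x_1,a)$. The importance weights are $w(x,a)=\pi(a|x)/\mu(a|x)$, with $0/0=0$, and $w_i=w(x_i,a_i)$.

\begin{assumption}\label{as:main}
(i) Rewards lie in $[0,1]$, and each $f(\cdot,a)$ is $1$-Lipschitz in the Euclidean norm.\\
(ii) The policies are known, and $\pi\le W\mu$ for a known $W\ge2$.\\
(iii) The distribution $\nu$ has an unknown density with values in $[1/2,2]$.
\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $|\A|$ and may change from line to line. For a random variable, $\|Y\|_2=(\E Y^2)^{1/2}$.

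\emph{Direct Method:} A reward model $\widehat r$ gives the estimator
\[
\widehat V=\frac1n\sum_{j=1}^n\sum_{a\in\A}\pi(a|x_j)\,\widehat r(x_j,a),
\]
whose bias is $\E\widehat V-V^\pi$ and whose mean squared error (MSE) is $\|\widehat V-V^\pi\|_2^2$.

\emph{Local Reward Models:} Let $N_k(x,a)$ index the $k$ samples with action $a$ whose contexts are nearest to $x$, or all such samples if there are fewer than $k$. A sample located at $x$ counts. Ties have probability zero.

\begin{definition}
A reward model is \emph{$k$-local} if $\widehat r(x,a)$ lies in $[0,1]$ and is a function of $(x,a)$, the policies, the design, and the rewards $r_i$ with $i\in\bigcup_bN_k(x,b)$. It is a \emph{same-action} model if it uses only the rewards with $i\in N_k(x,a)$.
\end{definition}

The dependence on the design is unrestricted, so weights may be tuned or balanced over the whole sample. Let $\mathsf B_k$ be the infimum, over $k$-local models, of the supremum of $|\E\widehat V-V^\pi|$ under Assumption \ref{as:main}. Define $\mathsf B_k^{\rm same}$ likewise for same-action models.

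\emph{The DM-IB Estimator:} Write $z=(x^\top,a)^\top$, let $Z$ have rows $z_i^\top$, and let $\widehat\theta=(Z^\top Z+\lambda I)^{-1}Z^\top\mathbf r$ be the ridge fit. With the Gaussian kernel and the scalar residual covariance that they use, the model of \citet{dasgupta2021} is
\begin{equation}\label{eq:ib}
\widehat r_{\rm IB}(z)=z^\top\widehat\theta+\sum_i\alpha_i(z)(r_i-z_i^\top\widehat\theta),\qquad
\alpha_i(z)\propto\frac{\indic\{a_i=a\}}{\sqrt{w(z)w_i}}\exp\Big(-\frac{\|x-x_i\|^2}{2h_n^2\,w(z)w_i}\Big).
\end{equation}
The $\alpha_i(z)$ sum to one, and we set them to zero if $a$ was never logged. This model is not $k$-local, because of its tails and its global fit, so we treat it separately.

\section{Our Approach}\label{sec:approach}

We use the importance weights to thin the data, average within cells, and then integrate out the thinning. These steps are known: they are rejection sampling for OPE \citep{li2011}, imputation within adjustment cells \citep{andridge2010}, and Rao--Blackwellization \citep{casella1996}. To them we add a cyclic exchange between actions.

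\subsection{Direct Method with Same-Action Borrowing}

Fix $1\le k\le n$ and let $q=2\lceil\sqrt d\rceil+1$. Divide $\X$ into cubic cells of side $s=2^{-L}$, where $L$ is the least integer with $n(qs)^d\le k/4$. Then $ck\le ns^d\le k$. Call a cell $Q$ \emph{crowded} if the concentric cube of side $qs$ holds more than $k$ contexts. If $Q$ is not crowded and $x,x_i\in Q$, then $i\in N_k(x,a_i)$, because every context that is at least as close to $x$ as $x_i$ lies in the larger cube.

Given the data, draw independent $U_i\sim\mathrm{Bernoulli}(w_i/W)$, and call sample $i$ \emph{accepted} if $U_i=1$. Consider a query $(x,a)$ with $x\in Q$. Among the accepted samples in $Q$ with $x_i\ne x$, let $n_b$ be the number with action $b$ and let $\bar r_b$ be their mean reward. If $Q$ is not crowded and $n_a>0$, put $\widetilde r(x,a)=\bar r_a$. Otherwise use the \emph{fallback}: $\widetilde r(x,a)$ is the reward of the sample in $N_1(x,a)$, or $0$ if there is none. The reward model is $\widehat r=\E_U\widetilde r$, where $\E_U$ averages over the $U_i$ only. It is a same-action $k$-local model, and we call the resulting estimator DM-SB.

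\subsection{Direct Method with Cyclic Borrowing}

DM-SB is biased only through its fallback, which is needed often when $a$ is rare in the cell. However, a sample is accepted with probability exactly $1/W$ at every context, so it is very unlikely that \emph{all} actions are missing from a well-populated cell.

Arrange $\A$ in a fixed cycle. Let $a^+$ be the first action after $a$ with $n_{a^+}>0$, which is $a$ itself if no other action qualifies. If $Q$ is not crowded and some $n_b$ is positive, put
\begin{equation}\label{eq:cb}
\widetilde r(x,a)=\frac{n_a\bar r_a+\bar r_{a^+}}{n_a+1},
\end{equation}
where $n_a\bar r_a=0$ if $n_a=0$. Otherwise use the fallback. Again set $\widehat r=\E_U\widetilde r$. This model is $k$-local, and we call the resulting estimator DM-CB. Given the data, the counts $n_b$ are independent sums of Bernoulli variables, so $\E_U$ can be computed exactly in time polynomial in $k$ and $|\A|$.

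The point of \eqref{eq:cb} is that every action present lends one observation and borrows one. Suppose a cell holds two samples of one action with reward $0$, and one sample of another action with reward $1$. Predicting each from the other two gives $\frac12,\frac12,0$. Every prediction is wrong, but their total is right.

\section{Analysis}

\subsection{Main Results}

Our first theorem determines the bias of local borrowing for fixed $W$, up to the constant in the exponent.

\begin{theorem}[Borrowing across actions]\label{thm:cross}
Let Assumption \ref{as:main} hold.
\begin{enumerate}
\item[(i)] For $1\le k\le n$, the absolute bias of DM-CB is at most $\bar B_{\rm CB}=C(W/n)^{1/d}e^{-ck/W}$.
\item[(ii)] For $1\le k\le cn$, we have $\mathsf B_k\ge n^{-1/d}e^{-Ck}$. This holds even for fixed policies with $\mu(1|x)=1/2$ and $\pi(1|x)=p$ for all $x$, where $1\in\A$ and $p$ is any constant in $[7/8,1]$.
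\end{enumerate}
\end{theorem}

\begin{theorem}[Borrowing within an action]\label{thm:same}
Let Assumption \ref{as:main} hold.
\begin{enumerate}
\item[(i)] For $1\le k\le n$, the absolute bias of DM-SB is at most $\bar B_{\rm SB}=C(W/k)(k/n)^{1/d}$.
\item[(ii)] For $W\le k\le n$, we have $\mathsf B^{\rm same}_k\ge c(W/k)(k/n)^{1/d}$.
\end{enumerate}
\end{theorem}

Next we show that the small bias costs neither variance nor accuracy of the reward model. The benchmark is the doubly robust estimator \citep{dudik2014} that is given the true mean reward,
\[
\widehat V_{\rm or}=\frac1n\sum_{j=1}^n\Big[\sum_a\pi(a|x_j)f(x_j,a)+w_j\big(r_j-f(x_j,a_j)\big)\Big].
\]
Its variance is the semiparametric efficiency bound \citep[cf.][]{hahn1998}.

\begin{theorem}[MSE and efficiency]\label{thm:mse}
Let Assumption \ref{as:main} hold and let $1\le k\le n$. The MSE of DM-CB is at most $C(W^2/n+\bar B_{\rm CB}^2)$, and that of DM-SB is at most $C(W^2/n+\bar B_{\rm SB}^2)$. Moreover, DM-CB satisfies
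\begin{gather}
\|\widehat V-\widehat V_{\rm or}\|_2\le\frac{CW}{\sqrt n}\Big(k^{-1/2}+(k/n)^{1/d}\Big)+Ce^{-ck/W},\label{eq:eff}\\
\E\,\frac1n\sum_{j,a}\pi(a|x_j)\big(\widehat r(x_j,a)-f(x_j,a)\big)^2\le C\Big(\frac Wk+(k/n)^{2/d}\Big).\label{eq:reg}
\end{gather}
\end{theorem}

Since the MSE is at least the squared bias, and $\mathsf B_k^{\rm same}$ is nonincreasing in $k$, the three theorems give the following.

\begin{corollary}[Number of neighbors]\label{cor}
Fix $d\ge3$, $\A$ and $W$, let $k=k_n\le n$, and take the worst case under Assumption \ref{as:main}.
\begin{enumerate}
\item[(i)] If $k\le c\log n$, no $k$-local model has MSE $O(1/n)$. If $k\ge CW\log n$, DM-CB has MSE $O(1/n)$. If also $k=o(n)$, then $\sqrt n\,\|\widehat V-\widehat V_{\rm or}\|_2\to0$ uniformly, so DM-CB is asymptotically efficient.
\item[(ii)] Some same-action $k$-local model has MSE $O(1/n)$ if and only if $k=\Omega(n^{(d-2)/(2d-2)})$.
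\end{enumerate}
\end{corollary}

\begin{remark}
If $\pi$ always plays action $1$, then $V^\pi$ is a mean potential outcome. Only action $1$ is ever accepted, so DM-CB coincides with DM-SB. By Theorem \ref{thm:cross}(ii) with $p=1$, part (i) of the corollary then applies to ordinary matching within a treatment arm, with known propensities.
\end{remark}

\subsection{Comparing Different Borrowing Schemes}

DM-IB places the importance weights in the bandwidth. In the worst case this does not produce the cancellation that DM-SB and DM-CB achieve.

\begin{theorem}[Bias of DM-IB]\label{thm:ib}
Let $\A=\{0,1\}$, fix $\lambda>0$, and let $h_n\to0$ be positive and deterministic. For all large $n$, some instance satisfying Assumption \ref{as:main} with $W=2$ gives DM-IB a bias of at least $c\max\{h_n,n^{-1/d}\}$.
\end{theorem}

The switching estimator of \citet{dasgupta2021} equals DM-IB at threshold zero. So for $d\ge3$, the $O(1/n)$ rate stated after their Theorem 2 cannot hold uniformly over thresholds and instances. Table \ref{tab} collects the results.

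\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Reward model & Worst-case bias & Neighbors for MSE $O(1/n)$\\
\midrule
DM-IB, deterministic $h_n\to0$ & $\Omega(\max\{h_n,n^{-1/d}\})$ & not attained\\
Best same-action $k$-local & $\Theta(k^{-1}(k/n)^{1/d})$ & $\Theta(n^{(d-2)/(2d-2)})$\\
Best $k$-local & $n^{-1/d}e^{-\Theta(k)}$ & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\caption{Summary under Assumption \ref{as:main}, for fixed $W$, $d\ge3$ and $W\le k\le cn$.}\label{tab}
\end{table}

As an example, fix $W$ and take $k$ of order $n^{2/(d+2)}$, the usual choice for Lipschitz regression. Then DM-CB has the usual regression error $O(n^{-2/(d+2)})$ and is efficient for every $d\ge2$. With the same $k$, no same-action model has worst-case MSE $O(1/n)$ once $d\ge5$.

\begin{remark}\label{rem:share}
Little information has to cross actions. The expected share of weight that DM-CB places outside $N_k(x,a)$ is at most $CW/k$. This order is necessary for $W\le k\le n$: a nonnegative average with design-dependent weights whose share is always at most $cW/k$ still obeys the lower bound of Theorem \ref{thm:same}. Both claims are proved in Appendix \ref{app:same}.
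\end{remark}

\section{Conclusions}

Under Assumption \ref{as:main}, the bias of local information borrowing can fall exponentially in the number of neighbors, and no faster. For general policies this requires a small amount of borrowing across actions. Our lower bounds are worst-case statements, with hard instances that depend on $n$. They do not constrain doubly robust estimators, predictions outside $[0,1]$, or global updates such as targeted learning \citep{vdl2006}. The exponents in Theorem \ref{thm:cross} differ by a factor of order $W$, and we leave the exact dependence on $W$ open. We have not evaluated DM-CB empirically.

\appendix

\section{Proof of Theorem \ref{thm:cross}}

We write $\pi_{ja}=\pi(a|x_j)$, $f_{ja}=f(x_j,a)$, $\widetilde r_{ja}=\widetilde r(x_j,a)$ and $\xi_i=r_i-f(x_i,a_i)$. The center of a cell $Q$ is $x_Q$. Two cells of side $s$ are at \emph{grid distance} $t$ if their centers are $ts$ apart in the sup norm. We use two standard facts in all the appendices.

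\emph{Chernoff bounds.} If $T$ is binomial with mean $m$, then $\Prob(T\le m/2)\le e^{-m/8}$ and $\Prob(T\ge2m)\le e^{-m/3}$.

\emph{Cones} \citep{stone1977}. The space $\mathbb R^d$ is covered by a finite number $\gamma_d$ of cones of angular diameter less than $\pi/3$. If $y,y'$ lie in one cone and $0<\|y\|\le\|y'\|$, then $\|y'-y\|<\|y'\|$.

\subsection{The Upper Bound}

\textbf{Main idea of the proof:} Predictions that avoid the fallback contribute no bias at all. It remains to bound how often the fallback is used and how far it reaches. We treat DM-SB at the same time.

Let $I_{ja}$ indicate that the query $(x_j,a)$ does not use the fallback. Let $\mathcal G$ record the cell of every sample. Given $\mathcal G$, crowding is determined, the samples are independent, and those in one cell are identically distributed. A cube of side $qs$ has probability at most $k/(2n)$, so
\begin{equation}\label{eq:crowd}
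\Prob(\text{the cell of $x_j$ is crowded})\le e^{-k/6}.
\end{equation}

\begin{lemma}[Exact cancellation]\label{lem:cancel}
For both estimators and every $j$, $\ \E\big[\sum_a\pi_{ja}I_{ja}(\widetilde r_{ja}-f_{ja})\,\big|\,\mathcal G\big]=0$.
\end{lemma}

\begin{proof}
We may assume that the cell $Q$ of $x_j$ is not crowded. Condition also on which other samples in $Q$ are accepted, and say there are $t$ of them. They are i.i.d.\ from the target law on $Q$, under which $x\sim\nu(\cdot|Q)$, $a\sim\pi(\cdot|x)$, and the reward is drawn given $(x,a)$. Give $x_j$ a fresh action from $\pi$ and a fresh reward. We now have $t+1$ i.i.d.\ triples. Predict each from the other $t$, and sum the prediction errors over the triples that do not need the fallback. By symmetry, the quantity in the lemma is the expectation of this sum divided by $t+1$. We show that the sum is always zero.

Group the triples by action. For DM-SB, groups of size one use the fallback, and in any larger group the leave-one-out means add up to the total reward. The same argument covers DM-CB when there is only one group. Suppose there are at least two. Take a group of size $g$ with mean reward $\rho$, and let $\rho^+$ be the mean of the next group in the cycle. By \eqref{eq:cb}, a member with reward $r$ is predicted by $(g\rho-r+\rho^+)/g$. The errors of this group add up to $\rho^+-\rho$, and these differences cancel around the cycle.
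\end{proof}

\begin{lemma}\label{lem:H}
Let $(p_j,Y_j)_{j\le m}$ be i.i.d.\ with $p_j\in[0,1]$, $Y_j\in\{0,1\}$, $\E Y_j=u$ and $\E p_j=Wu$. Put $H=\sum_jp_j/(1+\sum_{i\ne j}Y_i)$. Then $\E H^2\le3W^2$. If $u>0$, then also $\E(H/W-1)^2\le7/((m+1)u)$.
\end{lemma}

\begin{proof}
The cases $u=0$ and $m=0$ are trivial. For $T_N\sim\mathrm{Bin}(N,u)$, shifting the index in the binomial sum gives
\[
\E\frac1{T_N+1}=\frac{1-(1-u)^{N+1}}{(N+1)u},\qquad
\E\frac1{(T_N+1)\cdots(T_N+t)}\le\frac1{(N+1)\cdots(N+t)u^t}.
\]
Hence $\E H=W(1-(1-u)^m)$. Dropping $Y_j$ and $Y_l$ from the denominators of the $(j,l)$ term of $H^2$ gives
\[
\E H^2\le mWu\,\E(1+T_{m-1})^{-2}+m(m-1)W^2u^2\,\E(1+T_{m-2})^{-2},
\]
where the second term is absent if $m=1$. Use $(1+T)^{-2}\le(1+T)^{-1}$ in the first term and $(1+T)^{-2}\le2/((T+1)(T+2))$ in the second. This gives $\E H^2\le W+2W^2$. Alternatively, use the latter inequality in the first term, and in the second use
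\[
\frac1{(1+T)^2}\le\frac1{(T+1)(T+2)}+\frac3{(T+1)(T+2)(T+3)}.
\]
This gives $\E(H/W)^2\le1+5/((m+1)u)$. So $\E(H/W-1)^2\le5/((m+1)u)+2(1-u)^m$, and $(m+1)u(1-u)^m\le1$ finishes the proof.
\end{proof}

For a cube $Q$ and an action $a$, let $H_{Q,a}$ be the variable of Lemma \ref{lem:H} with $m=n$, $p_j=\pi_{ja}\indic\{x_j\in Q\}$ and $Y_j=U_j\indic\{x_j\in Q,a_j=a\}$. Let $d_{ja}$ be the distance from $x_j$ to the sample in $N_1(x_j,a)$, or $2\sqrt d$ if there is none. Define
\[
F=\frac1n\sum_{j,a}\pi_{ja}(1-I_{ja}),\qquad R=\frac1n\sum_{j,a}\pi_{ja}(1-I_{ja})\,d_{ja}.
\]
The $\xi_i$ are centered given the design and $U$. So Lemma \ref{lem:cancel} and the Lipschitz condition bound the absolute bias by $\E R\le\|R\|_2$.

Let $E_l$ be $1/n$ times the sum of $\pi_{ja}$ over the pairs $(j,a)$ such that the dyadic cube of side $2^{-l}$ containing $x_j$ has no accepted sample $i\ne j$ with action $a$. Then $nE_l\le\sum_{Q,a}H_{Q,a}$, where $Q$ ranges over cubes of that side. By Lemma \ref{lem:H},
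\begin{equation}\label{eq:El}
\|E_l\|_2\le CW2^{ld}/n.
\end{equation}
Fix an integer $L'\ge0$. If the cube of side $2^{-L'}$ containing $x_j$ has a sample with action $a$, then $d_{ja}\le\sqrt d\,2^{-L'}$. Otherwise $d_{ja}\le2\sqrt d\,2^{-l}$, where $l\le L'$ is the first level whose cube has none. Therefore
\begin{equation}\label{eq:R}
R\le2\sqrt d\,\Big(2^{-L'}F+\sum_{l=0}^{L'}2^{-l}\min\{F,E_l\}\Big).
\end{equation}

Now consider DM-CB. We may assume $W\le n$, since otherwise the claim follows from $R\le2\sqrt d$. Each other sample is an accepted member of the cell of $x_j$ with probability at least $s^d/(2W)$. With \eqref{eq:crowd}, this gives
\begin{equation}\label{eq:F}
\|F\|_2^2\le\E F\le e^{-k/6}+\big(1-s^d/(2W)\big)^{n-1}\le2e^{-ck/W}.
\end{equation}
Let $L'$ be the least integer with $2^{-L'}\le(W/n)^{1/d}$. By H\"older's inequality and \eqref{eq:El},
\[
\|\min\{F,E_l\}\|_2\le\|F\|_2^{1/4}\|E_l\|_2^{3/4}\le C\|F\|_2^{1/4}\,2^{-3d(L'-l)/4}.
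\]
Since $3d/4>1$, the sum in \eqref{eq:R} is geometric, and $\|R\|_2\le C2^{-L'}\|F\|_2^{1/4}\le\bar B_{\rm CB}$. \qed

\subsection{The Lower Bound}

\textbf{Main idea of the proof:} A sample surrounded by an empty ring is a neighbor of few contexts, so it cannot receive the weight that unbiasedness requires. Assumption \ref{as:main} forbids densities that vanish on a ring. However, the missing weight is a polynomial in the density on the ring, and this polynomial has growth at most $e^{Ck}$ on a large disk. Being large at a forbidden density, it cannot be very small at all permitted ones. Bounding bias by polynomial approximation is familiar from entropy estimation \citep{paninski2003}. We need the following standard type of extrapolation estimate.

\begin{lemma}\label{lem:extra}
Let $G$ be a polynomial with $|G(1)|\ge1$ and $|G(z)|\le M$ for all complex $|z|\le48$. Then the mean of $|G|$ over $[0,1/2]$ is at least $\frac12(8M)^{-5}$.
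\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the mean over $[0,1/2]$. Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $D=\lceil\log_2(4M)\rceil$. Cauchy's estimates give $|G-P|\le\epsilon=M48^{-D}$ on $[0,1]$. Expand $P(z)=\sum_{l\le D}c_lP_l(4z-1)$ in Legendre polynomials. Since $|P_l|\le1$ on $[-1,1]$, we have $|c_l|\le(2l+1)\langle|P|\rangle$. Laplace's integral formula gives $|P_l(3)|\le(3+\sqrt8)^l\le6^l$. Hence $|P(1)|\le(D+1)^26^D\langle|P|\rangle\le24^D\langle|P|\rangle$, and
\[
1\le\epsilon+24^D(\langle|G|\rangle+\epsilon)\le24^D\langle|G|\rangle+2M2^{-D}\le(8M)^5\langle|G|\rangle+\tfrac12.\qedhere
\]
\end{proof}

\textbf{(i) The instances.} Let $\mu(1|x)=1/2$ and $\pi(1|x)=p$. Both policies split their remaining probability equally among the other actions, whose rewards are zero. Then $w\le2$.

Let $C_1$ be a large constant and let $k\le n/C_1$. Divide $\X$ into cells of side $s=1/\lfloor(n/(C_1k))^{1/d}\rfloor$, so that $C_1k\le ns^d\le2^dC_1k$. Let $\delta$ be the radius of a ball of volume $1/(4n)$. For large $C_1$ we have $\delta<s/16$. The \emph{core} of a cell $Q$ is $\{\|x-x_Q\|\le\delta\}$, and its \emph{ring} is $\{\delta<\|x-x_Q\|<s/8\}$.

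Let $\psi_Q$ be $-1$ on the ring, and $0$ on the core and outside $Q$. On the rest of $Q$, let it be the constant in $(0,1)$ that makes its integral zero. We use the densities $\nu_\omega=1+\sum_Q\omega_Q\psi_Q$ with $\omega_Q\in[0,1/2]$. Put $\phi_Q(x)=(\delta-\|x-x_Q\|)_+$. For a set $S$ of cells and $t\in[0,1]$, action $1$ has Bernoulli rewards with mean $t\sum_{Q\in S}\phi_Q$. All these instances satisfy Assumption \ref{as:main}.

\textbf{(ii) Linearization.} Fix a $k$-local model with worst-case absolute bias $\beta$. Given the design, $v_j=\sum_a\pi_{ja}\widehat r(x_j,a)\in[0,1]$ is a function of the binary rewards in $N_k(x_j,1)$. Let $e_i$ be the reward vector with a single $1$ at position $i$, and define
\[
K_i=\sum_{j:\,i\in N_k(x_j,1)}\big(v_j(e_i)-v_j(0)\big),\qquad
D_i=\#\{j:i\in N_k(x_j,1)\},\qquad
\Gamma_Q=\sum_i(K_i-p)\phi_Q(x_i).
\]
These are bounded functions of the design that do not depend on $\omega$, $S$ or $t$. We have $|K_i|\le D_i$, and $D_i=0$ if $a_i\ne1$.

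For fixed $\omega$ and $S$, the bias $b(t)$ is a polynomial of degree at most $k$, and $nb'(0)=\sum_{Q\in S}\E_\omega\Gamma_Q$. Markov's inequality for polynomials \citep{borwein1995} states that $|b'(0)|\le2k^2\max_{[0,1]}|b|$. Take $S$ to be the cells with $\E_\omega\Gamma_Q>0$, and then the remaining cells. We obtain
\begin{equation}\label{eq:lin}
\sum_Q|\E_\omega\Gamma_Q|\le4nk^2\beta\qquad\text{for every }\omega.
\end{equation}
Now fix $Q$ and the coordinates of $\omega$ other than $\omega_Q$. As a function of $z=\omega_Q$, the mean of $\Gamma_Q$ is the polynomial
\[
g(z)=\E_0\Big[\Gamma_Q\prod_i\big(1+z\psi_Q(x_i)\big)\Big],
\]
where $\E_0$ refers to $\omega_Q=0$.

\textbf{(iii) Growth of $g$.} Condition on the contexts. In each cone with apex $x_i$, list the other contexts by distance from $x_i$. If $i\in N_k(x_j,1)$, then fewer than $k$ of the entries before $x_j$ have action $1$, because all of them are closer to $x_j$ than $x_i$ is. The waiting time for $k$ entries with action $1$ has mean $2k$. So the conditional mean of $D_i$ is at most $1+2\gamma_dk$. Let $m\sim\mathrm{Bin}(n,s^d)$ be the number of contexts in $Q$. For $|z|\le48$,
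\[
|g(z)|\le\delta(2+2\gamma_dk)\,\E_0[m\,49^m]\le\delta(2+2\gamma_dk)\,e^{97ns^d}\le\delta e^{Ck}.
\]

\textbf{(iv) The value $g(1)$.} At $z=1$ we still have a probability density. It is $1$ on the core of $Q$, $0$ on its ring, and in $[1/2,2]$ elsewhere. Under this density, fix $x_1$ in the core and $a_1=1$. We claim that the conditional mean of $D_1$ is at most $3/2$. The index $j=1$ contributes $1$, and the other contexts in the core contribute at most $1/4$.

Consider a context $x$ with $u=\|x-x_Q\|\ge s/8$. Every point within $u/2$ of $x$ is closer to $x$ than $x_1$ is. This ball has probability at least $c_1u^d$, where $c_1$ depends only on $d$. Indeed, if $u\le s/4$, the half of the ball that faces away from $x_Q$ lies in $Q$ and outside the ring. If $u>s/4$, the ball misses the ring and contains a subcube of $\X$ of side $u/(2\sqrt d)$. Among the other $n-2$ samples, the number in this ball with action $1$ thus has mean at least $c_1nu^d/4$. This is at least $2k$ for large $C_1$. By the Chernoff bound, these contexts contribute at most
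\[
2n\int_{\|x-x_Q\|\ge s/8}\exp\big(-c_1n\|x-x_Q\|^d/32\big)\,dx\le C'e^{-c'C_1},
\]
where $c',C'$ do not depend on $C_1$. We fix $C_1$ so that this is at most $1/4$, which proves the claim.

Since $a_1=1$ with probability $1/2$, we get $\E[K_1|x_1]\le3/4\le p-1/8$ on the core. Hence
\[
g(1)\le-\frac n8\int\phi_Q=-\frac{\delta}{32(d+1)}.
\]

\textbf{(v) Conclusion.} Apply Lemma \ref{lem:extra} to $32(d+1)g/\delta$. The mean of $|g|$ over $[0,1/2]$ is at least $\delta e^{-Ck}$, whatever the other coordinates of $\omega$ are. Averaging \eqref{eq:lin} over independent uniform $\omega_Q\in[0,1/2]$ gives $4nk^2\beta\ge s^{-d}\delta e^{-Ck}$. Since $ns^d\le Ck$ and $\delta\ge cn^{-1/d}$, we conclude that $\beta\ge n^{-1/d}e^{-Ck}$ after enlarging $C$. \qed

\section{Proof of Theorem \ref{thm:same}}\label{app:same}

\textbf{Upper bound.} For DM-SB, $F$ is at most $E_L$ plus the fraction of contexts in crowded cells. So \eqref{eq:crowd} and \eqref{eq:El} give $\|F\|_2\le CW/k+e^{-k/12}\le CW/k$. Taking $L'=L$ in \eqref{eq:R} and using $d\ge2$,
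\[
\|R\|_2\le\frac{CsW}k+\frac{CW}n\sum_{l\le L}2^{l(d-1)}\le\frac{CsW}{k}\le\bar B_{\rm SB}.
\]

\textbf{Lower bound.} We let the target play action $1$ only on small isolated sets, where that action is usually not logged. Use cells of side $s=1/\lfloor(n/k)^{1/d}\rfloor$, so that $k\le ns^d\le2^dk$. The \emph{core} of a cell is now the concentric cube of volume $\eta W/n$, for a small constant $\eta\le4^{-d}$. Its side is at most $s/4$, because $W\le k$. The \emph{shell} is the part of the cell outside the concentric cube of side $s/2$. Put
\[
\big(\mu(1|x),\pi(1|x)\big)=
\begin{cases}(1/(2W),\,1/2)&\text{on cores},\\(1/2,\,0)&\text{on shells},\\(0,\,0)&\text{elsewhere}.\end{cases}
\]
The other actions share the remaining probability equally and have reward zero. Their weights are at most $2\le W$. With $\delta=s/8$, action $1$ has Bernoulli rewards with mean $f(x,1)=\min\{\delta,\mathrm{dist}(x,\text{shells})\}$. This equals $\delta$ on cores, so $V^\pi=\delta\eta W/(2ns^d)$.

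Fix a same-action model with worst-case absolute bias $\beta$. If all rewards were zero, we would have $\E\widehat V\le\beta$. Compare the two reward laws on the same design. Predictions for $a\ne1$ agree. The prediction at $(x_j,1)$ also agrees unless some reward in $N_k(x_j,1)$ equals $1$. By a union bound,
\begin{equation}\label{eq:T}
V^\pi-\beta\le\E\widehat V\le\beta+T,\qquad T=\E\Big[\pi(1|x_1)\sum_{i\in N_k(x_1,1)}f(x_i,1)\Big].
\end{equation}

Fix $x_1$ in a core. We show that the expected number of core samples in $N_k(x_1,1)$ is at most $1/2$. Sample $1$ contributes $1/(2W)\le1/4$. Each core holds at most $\eta/2$ other samples with action $1$ in expectation. Consider such a sample at grid distance $t$, and let $t'=\lfloor t/(2\sqrt d)\rfloor$. Suppose $t'\ge4$. Some block of $t'\times\dots\times t'$ cells contains $x_1$. Its diameter is at most $ts/2$, so all its points are closer to $x_1$ than this sample is. Among the other $n-2$ samples, the number in the block with action $1$ has mean at least $(n-2)(t's)^d/4\ge t'^dk/8\ge2k$. So the sample lies in $N_k(x_1,1)$ with probability at most $e^{-t'^d/64}$. At most $(2t+1)^d$ cores lie at grid distance $t$. Summing over all $t\ge0$, the other samples contribute at most $C\eta$, and we choose $\eta$ so that $C\eta\le1/4$.

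Thus $T\le V^\pi/2$, and \eqref{eq:T} gives $\beta\ge V^\pi/4\ge c(W/k)(k/n)^{1/d}$. \qed

The quantity $V^\pi-T$ is continuous in the policies in $L^1$. Mollifying both policies and mixing both with the uniform policy preserves $\pi\le W\mu$. So the bound also holds for continuous policies with positive weights, as assumed by \citet{dasgupta2021}.

\textbf{Proof of Remark \ref{rem:share}.} Let $\widehat r(x,a)=\sum_i\alpha_i(x,a)r_i$, with nonnegative design-dependent weights of total at most one. Its share is $\ell=\E\,n^{-1}\sum_{j,a}\pi_{ja}\sum_{i\notin N_k(x_j,a)}\alpha_i(x_j,a)$. On the instance above, $\E\widehat V\le T+\delta\ell$. So the absolute bias is at least $V^\pi/4$ whenever $\ell\le V^\pi/(4\delta)$, and this threshold is at least $cW/k$. For DM-CB, \eqref{eq:cb} and Lemma \ref{lem:H} give $\ell\le n^{-1}\sum_{Q,a}\E H_{Q,a}\le CW/k$, where $Q$ ranges over the cells of Section \ref{sec:approach}. \qed

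\section{Proof of Theorem \ref{thm:mse}}

\textbf{Main idea of the proof:} Within a cell, the total weight given to $r_i$ is close to $w_i$. The errors of different cells are centered and conditionally independent.

We use the cells of Section \ref{sec:approach}. For either estimator, $\widehat V-\widehat V_{\rm or}=n^{-1}\sum_Q\Delta_Q+\E_U\Phi$, where
\[
\Delta_Q=\sum_{j:\,x_j\in Q}\Big(\sum_a\pi_{ja}\E_U[I_{ja}(\widetilde r_{ja}-f_{ja})]-w_j\xi_j\Big),\qquad
\Phi=\frac1n\sum_{j,a}\pi_{ja}(1-I_{ja})(\widetilde r_{ja}-f_{ja}).
\]

\textbf{(i) The cell terms.} Condition on $\mathcal G$. The $\Delta_Q$ are independent, and they are centered by Lemma \ref{lem:cancel}. Let $Q$ hold $m$ samples. If $Q$ is crowded, then $\E\Delta_Q^2\le Wm$. Otherwise we claim that
\begin{equation}\label{eq:cell}
\E\Delta_Q^2\le CW^2(1+ms^2).
\end{equation}

Consider DM-SB and one action $a$, with all sums over the samples in $Q$. Put $y_i=w_i\indic\{a_i=a\}$ and $u=\E y_i/W$. We may assume $m,u>0$. The total weight of $r_i$ in the predictions for $a$ that avoid the fallback is $K_i=y_i\E_U[H_{-i}]/W$. Here $H_{-i}$ is the variable of Lemma \ref{lem:H} formed from the other $m-1$ samples, so it is independent of $y_i$. Since $\E y_i^2\le W^2u$, that lemma and Jensen's inequality give $\E\sum_i(K_i-y_i)^2\le7W^2$.

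Let $g_i=f(x_i,a)-f(x_Q,a)$, so that $|g_i|\le\sqrt d\,s$. Because $\sum_iK_i=\sum_j\pi_{ja}\E_UI_{ja}$, the contribution of action $a$ to $\Delta_Q$ is
\[
\sum_i(K_i-y_i)\xi_i+\sum_i(K_i-y_i)g_i+\sum_j(y_j-\pi_{ja})g_j+\sum_j\pi_{ja}\E_U[1-I_{ja}]\,g_j.
\]
The first term has second moment at most $7W^2$, since the $\xi_i$ are independent and centered given the design. The second has second moment at most $7W^2mds^2$, by Cauchy--Schwarz. The third is a sum of centered i.i.d.\ variables, with second moment at most $Wmds^2$. The fourth is at most $\sqrt d\,s\,\E_UH_{Q,a}$ in absolute value. Lemma \ref{lem:H} applies given $\mathcal G$, and summing over $a$ proves \eqref{eq:cell} for DM-SB.

The values of $I_{ja}(\widetilde r_{ja}-f_{ja})$ for the two estimators differ by at most $1/(n_a+1)$. So their $\Delta_Q$ differ by at most $\sum_a\E_UH_{Q,a}$, and \eqref{eq:cell} holds for DM-CB too. Summing over cells, removing the conditioning and using \eqref{eq:crowd},
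\begin{equation}\label{eq:cells}
\Big\|\frac1n\sum_Q\Delta_Q\Big\|_2^2\le\frac{CW^2(s^{-d}+ns^2)+Wne^{-k/6}}{n^2}\le\frac{CW^2}n\Big(\frac1k+s^2\Big).
\end{equation}
Together with $|\Phi|\le F$ and \eqref{eq:F}, this proves \eqref{eq:eff}.

\textbf{(ii) The fallback term.} We also have $|\Phi|\le R+|\Xi|$, where $\Xi$ collects the noise variables $\xi_i$ of the fallback samples. Conditioning on the design and $U$,
\[
\E\,\Xi^2\le\frac1{n^2}\sum_a\sum_{j,l}\E\big[\pi_{ja}\pi_{la}\indic\{N_1(x_j,a)=N_1(x_l,a)\ne\emptyset\}\big].
\]
The terms with $j=l$ contribute at most $1/n$. Take $(j,l)=(1,2)$. By exchangeability, the common neighbor is sample $1$ or sample $2$ with probability at most $2/(n-1)$.

For $l\ge2$, let $G_l$ be the event that $x_1$ and $x_l$ have the same nearest sample with action $a$ among the indices other than $1$ and $l$. In the remaining case $G_2$ occurs. This event does not involve $a_2$, so
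\[
\E[\pi_{2a}\indic_{G_2}]\le W\,\Prob(a_2=a,\,G_2)=\frac W{n-1}\,\E\,\#\{l\ge2:a_l=a\text{ and }G_l\text{ occurs}\}.
\]
Let $i^*$ be the sample with action $a$ nearest to $x_1$ among $2,\dots,n$. Every counted $l\ne i^*$ has $i^*$ as its own nearest neighbor among these samples. Each cone with apex $x_{i^*}$ holds at most one such $l$, so the count is at most $1+\gamma_d$. Hence $\E\,\Xi^2\le CW/n$.

The MSE bounds now follow from \eqref{eq:cells}, the bounds on $\|R\|_2$ proved above, and $\|\widehat V_{\rm or}-V^\pi\|_2^2\le(1+W)/n$.

\textbf{(iii) The reward model.} Given the design and $U$, a prediction $\widetilde r_{ja}$ in a cell that is not crowded has mean squared error at most $C(s^2+1/(n_a+1))$. This includes the case $n_a=0$. By Jensen's inequality, the left side of \eqref{eq:reg} is at most $Cs^2+Cn^{-1}\sum_{Q,a}\E H_{Q,a}+e^{-k/6}\le C(s^2+W/k)$. \qed

\section{Proof of Theorem \ref{thm:ib}}

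\textbf{Main idea of the proof:} We place a region of small importance weight and positive reward beside a region of unit weight and zero reward. At a suitable scale the kernel borrows a constant share from the first region, however small its weight.

\textbf{(i) The instance.} Let $\kappa\le1/(36d)$ be a small constant, chosen below. Write $h=h_n$ and $s_0=\max\{h,n^{-1/d}/\kappa\}$. Let $\nu$ be uniform, and use cells of side $s=1/\lfloor1/s_0\rfloor\in[s_0,2s_0]$. In each cell, let $A$ be the concentric cube of side $\kappa s$, and let $A'$ be its translate by $2\kappa s$ along the first axis. Put $\mu(1|x)=1/4$ on both cubes, $\pi(1|x)=1/4$ on $A$, and $\pi(1|x)=\kappa/4$ on $A'$. Elsewhere both policies play action $0$. All weights that occur lie in $[\kappa,4/3]$.

Rewards are deterministic. Action $0$ pays zero, and action $1$ pays the minimum of $\kappa s$ and the distance to the union of the cubes $A$. So it pays $0$ on $A$ and $\kappa s$ on $A'$, and $V^\pi=\kappa^{d+2}s/4$.

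\textbf{(ii) The kernel average.} In this step the constants do not depend on $\kappa$. Call samples with action $1$ \emph{donors}. Each small cube holds $N=n(\kappa s)^d/4\ge1/4$ donors in expectation. Fix $x_1\in A$, consider the query $(x_1,1)$, and put $\zeta=e^{-s^2/(8h^2)}$.

A donor in the cube $A'$ of the same cell is within $3\sqrt d\,\kappa s$ of $x_1$. Its unnormalized weight in \eqref{eq:ib} is therefore at least $e^{-9d\kappa s^2/(2h^2)}\ge\zeta$. A donor in a cube $A$ at grid distance $t\ge1$ is at least $ts/2$ away. Since $s\ge h$, its weight is at most $\zeta e^{-(t^2-1)/8}$. Let $Y$ be the total weight of donors of the second kind, so that $\E Y\le CN\zeta$. Let $G$ be the event that the cube $A'$ of the same cell has at least $N/2$ donors. By the Paley--Zygmund inequality, $\Prob(G)\ge c$.

It remains to handle the donors in the cube $A$ that contains $x_1$, including possibly sample $1$.
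\begin{itemize}
\item If $s_0=h$, then $\zeta\ge e^{-1/2}$. These donors have expected total weight at most $N+1/4\le CN\zeta$, and we add them to $Y$.
\item Otherwise $N\le2^d/4$. There are no such donors with probability $\frac34(1-N/n)^{n-1}\ge c$, and we add this requirement to $G$. Conditioning on it makes the count in $A'$ stochastically larger, so $\Prob(G)\ge c$ still holds.
\end{itemize}
By Markov's inequality, with probability at least $c$ the event $G$ occurs and $Y\le CN\zeta$. Donors with reward $\kappa s$ then carry a constant fraction of the total weight. So $\E[\sum_i\alpha_i(x_1,1)r_i\,|\,x_1]\ge c_2\kappa s$, where $c_2$ depends only on $d$.

All rewards are nonnegative. Hence the term $\sum_i\alpha_i(z)r_i$ of \eqref{eq:ib} contributes at least $c_2\kappa^{d+1}s/4$ to $\E\widehat V$. We now fix $\kappa=\min\{c_2/2,1/(36d)\}$. This contribution then exceeds $V^\pi$ by at least $cs$.

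\textbf{(iii) The ridge term.} The rest of \eqref{eq:ib} is $\widehat\theta^\top(z-\sum_i\alpha_i(z)z_i)$. We show that it contributes $o(s)$. For any $\theta=(\theta_x,\theta_a)$,
\[
\E(\theta^\top z_1)^2\ge\max\big\{\tfrac34\E(\theta_x^\top x_1)^2,\ \theta_a^2\,\E\,\mathrm{Var}(a_1|x_1)\big\}\ge c\|\theta\|^2.
\]
By Hoeffding's inequality, $Z^\top Z\succeq cnI$ outside an event of probability $Ce^{-cn}$. Since $\|\mathbf r\|\le s\sqrt n$, we have $\|\widehat\theta\|\le Cs$ outside this event, and $\|\widehat\theta\|\le s\sqrt{n/\lambda}$ always.

Fix $\epsilon>0$. Because $s\to0$, with probability tending to one every ball of radius $\kappa\epsilon/2$ centered in $\X$ holds at least $c_\epsilon n$ samples of each action, for some $c_\epsilon>0$. This follows from Hoeffding's inequality on a finite net. The samples of the queried action in the ball around a query have weight at least $\frac34e^{-\epsilon^2/(8h^2)}$. Samples farther than $\epsilon$ have weight at most $\kappa^{-1}e^{-9\epsilon^2/(32h^2)}$. As $h\to0$, the share of the latter tends to zero uniformly over queries. So the largest value of $\|z-\sum_i\alpha_i(z)z_i\|$ over the queries with $\pi(a|x)>0$ is bounded and tends to zero in probability.

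The ridge term therefore contributes $o(s)$ to $\E\widehat V$. For large $n$ the bias is at least $cs\ge c\max\{h_n,n^{-1/d}\}$. \qed

\end{document}
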